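# Open-Loop Equilibria Are Dense in the Markowitz Model with an Intractable Claim and in a Class of Rank-Dependent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robust mean-variance investor of Hou and Xu when she cannot commit to a plan. The market is complete and Brownian, with zero interest, a bounded nonzero price of risk, and no wealth constraint. Without the intractable claim, the open-loop equilibrium is known to be unique. We prove that, for every nonconstant square integrable claim, equilibria are dense among all admissible portfolios. If the quantile of the claim is strictly increasing on some interval, then every atomless law with finite variance whose lowest and highest prices strictly enclose the initial wealth is the law of an equilibrium payoff. Density also holds for a class of smooth, possibly nonconcave, rank-linear criteria, which contains exponential utility with the time-invariant Tversky–Kahneman weighting. By contrast, the mean-variance game among $N$ equally spaced selves has a unique equilibrium, and for a nonconstant claim its payoff converges exponentially fast to the riskless payoff.

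**Key words.** mean-variance problem, intractable claim, time inconsistency, open-loop equilibrium, rank-dependent utility, measure-valued martingale

**AMS subject classifications.** 91G10, 91G80, 60G44, 93E20

## 1. Introduction.

An investor with a time-inconsistent criterion may wish tomorrow to abandon the plan she prefers today. Following Strotz [17], her behavior is then described by an equilibrium of a game among her successive selves. For the continuous-time mean-variance criterion this approach gives a definite answer. Basak and Chabakauri [1] computed an equilibrium, and Czichowsky [4] obtained the time-consistent strategy as a limit of discrete-time ones. Hu, Jin, and Zhou [10, 11] introduced open-loop equilibria and proved uniqueness among all square integrable portfolios. They also argued in [11] that uniqueness is a basic test of a solution concept.

Hou and Xu [9] added to the Markowitz model an *intractable claim*, whose law is known but whose dependence on the market is not. The investor evaluates the variance under the worst dependence. Li, Xu, and Zhou [13] and Chen and Xu [2] developed utility versions of the model. Hou and Xu stress that their problem is time inconsistent, but all three papers solve it for an investor who commits at time zero. We ask what she does without commitment.

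The worst case makes the criterion depend on the ranks of outcomes, so the question is tied to rank-dependent utility. There, Hu, Jin, and Zhou [12] construct one equilibrium in a market with deterministic coefficients, under conditions that they verify for time-varying Tversky–Kahneman weightings. Wei, Xia, and Zhao [20] study deterministic equilibria, which need not be unique for time-varying weightings. Liang, Xia, and Yuan [15] give first-order conditions for law-dependent preferences and a verification theorem for concave ones. For disappointment aversion, Liang et al. [14] show that holding no stock is the only equilibrium in a class of deterministic strategies. Multiplicity is also known in discrete time [19]. These works leave open how large the equilibrium set is when all adapted portfolios are allowed.

We answer this question in a complete Brownian market with zero interest, a bounded nonzero price of risk, and no wealth constraint.

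- For the Hou–Xu criterion with a fixed trade-off between mean and variance, and any nonconstant square integrable claim, **every admissible portfolio is a limit of equilibria** (Theorem 5.2(i)).
- If the quantile of the claim is strictly increasing on some interval, every atomless law with finite variance that satisfies the budget inequalities strictly is attained exactly in equilibrium (Theorem 5.2(ii)).
- Equilibria exist and are dense for smooth rank-linear criteria whose marginal utility decreases in wealth, and strictly in rank, on some interval of ranks, under a growth condition (Theorem 5.3). The time-invariant Tversky–Kahneman weighting is covered.
- For the Hou–Xu criterion with a nonconstant claim, equilibria of finite games on uniform grids converge to the riskless payoff (Theorem 6.2).

In an open-loop equilibrium later selves do not react to a deviation, so the punishments behind the usual folk theorems are unavailable. We use two other mechanisms. The first is that an atom of the payoff creates a kink in the criterion, a form of the first-order risk aversion of Segal and Spivak [16]. The second needs no kink. Marginal utility depends on rank, and rank is insensitive to scale. Randomness confined to an arbitrarily short interval of wealth can therefore cancel any incentive to trade.

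To exploit the second mechanism, we construct the conditional law of the payoff forward in time. Building a random variable from a measure-valued martingale is an idea taken from Eldan [5] and Cox and Källblad [3]. What we add is a way to impose the first- and second-order equilibrium conditions at all times while steering toward an arbitrary target.

Section 2 sets up the problem, and section 3 derives sufficient conditions for equilibrium. Section 4 contains the construction and section 5 the main results. Section 6 treats games with discrete selves, and section 7 concludes. The longer estimates are in the appendix.

**Notation.** Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=(\mathcal F_t)$. A *payoff* is an element of $L^2_{\mathcal F_T}$. We write $\mathbf P_t$ for a regular conditional probability given $\mathcal F_t$, with expectation $\mathbf E_t$. Under $\mathbf P_t$, $\mathcal F_t$-measurable quantities count as constants. The positive constants $c$ and $C$ may change from line to line.

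A law $\nu$ has distribution function $F_\nu$, quantile $Q_\nu$, and possibly a density $f_\nu$. We put $\langle\phi,\nu\rangle=\int\phi\,d\nu$. The *ranks* of an interval $\Gamma$ are the points of $[r,r+\nu(\Gamma)]$, where $r$ is the mass to the left of $\Gamma$. A *partition* divides $\mathbb R$ into finitely many intervals of positive mass, called *cells* and numbered from left to right. Null intervals are ignored.

We use the following standard facts [7]. On an atomless space, any $X$ equals $Q_X(V)$ for some uniform $V$. For square integrable $X$ and $\nu$, the minimum and maximum of $\mathbf E[XY]$ over $Y\sim\nu$ are $\int_0^1Q_X(1-p)Q_\nu(p)\,dp$ and $\int_0^1Q_XQ_\nu\,dp$. The upper bound persists if $Y$ is dominated by $\nu$ in convex order.

## 2. Problem formulation.

**2.1. Market model.** There are a bond with zero interest and $m$ stocks with invertible volatility matrix. The price of risk $\kappa$ is progressively measurable, bounded, and not almost everywhere zero. As in [11], a portfolio is recorded by its exposure $\pi\in L^2_{\mathbb F}([0,T];\mathbb R^m)$ to $W$. With initial wealth $x_0$, its payoff and the pricing kernel are

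$$X^\pi=x_0+\int_0^T\pi_s^\top(dW_s+\kappa_s\,ds),\qquad \rho_t=\exp\Big(-\int_0^t\kappa_s^\top dW_s-\frac12\int_0^t|\kappa_s|^2ds\Big).$$

Write $\rho=\rho_T$, which is not constant. The next lemma follows from the theory of Lipschitz backward equations [6].

**Lemma 2.1.** *The map $\pi\mapsto X^\pi$ is a homeomorphism onto $\mathcal A=\{X\in L^2_{\mathcal F_T}:\mathbf E[\rho X]=x_0\}$.*

We therefore identify portfolios with payoffs in $\mathcal A$. For stopping times $\tau\le\tau'$, a *deviation on $[\tau,\tau']$* is a square integrable $\mathcal F_{\tau'}$-measurable $D$ with $\mathbf E_\tau[\rho_{\tau'}D]=0$. These are the gains from additional trading on $[\tau,\tau']$. An example is the spike $k^\top\Delta_{t,s}$, where $k\in\mathbb R^m$ and

$$\Delta_{t,s}=W_s-W_t+\int_t^s\kappa_u\,du.$$

**2.2. Investment problem.** Let $\nu_t$ be the conditional law of a payoff $X$ given $\mathcal F_t$. We abbreviate $F_{\nu_t},Q_{\nu_t},f_{\nu_t}$ to $F_t,Q_t,f_t$.

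Let $\theta$ be a square integrable claim with quantile $\mathscr Q$. Its mean affects no comparison below, so we take $\mathbf E[\theta]=0$. In keeping with [9], the investor learns nothing about the claim before maturity. At time $t$ she therefore considers every $Y$ that has the law of $\theta$ under $\mathbf P_t$. For $\gamma>0$, the *mean-variance criterion* is

$$\begin{aligned}J_t(X)&=\mathbf E_t[X]-\frac\gamma2\sup_Y\mathbf{Var}_t(X+Y)\\&=\mathbf E_t[X]-\frac\gamma2\mathbf{Var}_t(X)-\gamma R_t(X)-\frac\gamma2\mathbf E[\theta^2],\end{aligned}\tag{1}$$

where $R_t(X)=\int_0^1Q_t\mathscr Q\,dp$. At $t=0$ this is the Lagrangian form of the problem in [9]. The functional $R_t$ is sublinear, is unchanged by adding constants, and satisfies $0\le R_t(X)\le\|\theta\|_2\mathbf{Var}_t(X)^{1/2}$. Some of our results need the following.

**Assumption A.** $\mathscr Q$ is strictly increasing on a compact interval $I\subset(0,1)$ of positive length.

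We also treat the *rank-linear criterion* (see Green and Jullien [8])

$$J_t(X)=\int_0^1U(t,Q_t(p),p)\,dp.\tag{2}$$

**Assumption B.** $U$ is Borel, and $G:=U_x$, $G_x$, $G_p$ exist and are continuous on $[0,T)\times\mathbb R\times(0,1)$. Moreover:

1. There is $\delta\in(0,1]$ such that, for each $T'<T$ and some $C$,
$$|U|+|G|+|G_x|+p(1-p)|G_p|\le Ce^{C|x|}\big(p(1-p)\big)^{\delta-1},\qquad t\le T'.$$
2. There is a compact interval $I\subset(0,1)$ of positive length such that $G_x\le0$ and $G_p<0$ whenever $p\in I$.

*Remark 2.1.* Let $u\in C^2(\mathbb R)$ satisfy $u'>0>u''$ and $|u''(x)|\le Ce^{C|x|}$, as exponential utility does. The robust criterion of [13] has $U=u(x+\mathscr Q(p))$. It satisfies Assumption B when $\mathscr Q\in C^1[0,1]$ is not constant.

Rank-dependent utility has $U=u(x)w'(1-p)$. It satisfies Assumption B when $w\in C^2[0,1]$ is increasing and not concave. It also does so for the weighting of [18],
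$$w(p)=p^\delta\big(p^\delta+(1-p)^\delta\big)^{-1/\delta},\qquad 0.28\le\delta<1.$$
Indeed, at distance $s$ from either endpoint, $w$ is a smooth function of $(s,s^\delta)$, which gives condition 1. Condition 2 follows from $w'(1-s)\sim s^{\delta-1}$ and $w''(1-s)\sim(1-\delta)s^{\delta-2}$ as $s\downarrow0$.

**Definition 2.2.** *A payoff $X\in\mathcal A$ is an* equilibrium *if for every $t<T$, almost surely, $J_t(X)$ is finite and*

$$\limsup_{\varepsilon\downarrow0}\frac{J_t(X+k^\top\Delta_{t,t+\varepsilon})-J_t(X)}\varepsilon\le0\qquad\forall\,k\in\mathbb R^m.\tag{3}$$

*It is* strict *if the inequality is strict for $k\ne0$. For the criterion* (1)*, it is* uniform *if for every $t<T$, almost surely,*

$$\sup_D\,[J_t(X+D)-J_t(X)]=o(\varepsilon),\tag{4}$$

*where $D$ ranges over all deviations on $[t,t+\varepsilon]$ under $\mathbf P_t$.*

Condition (3) is the open-loop condition of [10, 11, 12]. Condition (4) implies its strict form, because convexity of $R_t$ gives
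$$J_t(X+D)-J_t(X)\le2\,[J_t(X+D/2)-J_t(X)]-\frac\gamma4\mathbf{Var}_t(D).$$

## 3. Equilibrium conditions.

We begin with a bound on the gain from any deviation.

**Lemma 3.1.** *Consider the criterion* (1)*. Suppose that $\mathbf E_\tau[Y]=0$, $\mathbf E_\tau[Y^2]<\infty$, and $\mathbf E_\tau[X'Y]\le R_\tau(X')$ for all $X'$, with equality at $X'=X$. Put $\xi=1-\gamma(X-\mathbf E_\tau[X])-\gamma Y$. Then every deviation $D$ on $[\tau,\tau']$ satisfies*

$$J_\tau(X+D)-J_\tau(X)\le\frac1{2\gamma}\mathbf E_\tau\Big[\big(\mathbf E_{\tau'}[\xi]-\rho_{\tau'}/\rho_\tau\big)^2\Big].$$

*Proof.* By (1), the left side is at most $\mathbf E_\tau[\xi D]-\frac\gamma2\mathbf{Var}_\tau(D)$. The variable $Z=\mathbf E_{\tau'}[\xi]-\rho_{\tau'}/\rho_\tau$ has conditional mean zero, and $\mathbf E_\tau[\xi D]=\mathbf{Cov}_\tau(Z,D)$. Completing the square gives the bound. ∎

**3.1. Payoffs with atoms.** On an atom of $X$ the worst-case claim is not unique, and it can be chosen to discourage trading.

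**Proposition 3.2.** *Consider the criterion* (1)*. Let $X\in\mathcal A$ be a Borel function of the values of $W$ at finitely many fixed times. Suppose that for each $t<T$, almost surely, $\nu_t$ has an atom on the interior of whose ranks $\mathscr Q$ is not constant. Then $X$ is a uniform equilibrium.*

The proof is in the appendix.

**3.2. Payoffs without atoms.** Fix an atomless law $\mu$ with finite variance. For the criterion (2), fix an integer $K>2/\delta$ and require also that $\mu$ be *tapered*. This means that:

- its support is a compact interval $[a,b]$;
- it has a bounded density, which is bounded away from zero on compact subsets of $(a,b)$;
- $F_\mu(x)$ is a multiple of $(x-a)_+^K$ near $a$, and $1-F_\mu(x)$ is a multiple of $(b-x)_+^K$ near $b$.

A *tilt* of $\mu$ is a law whose density with respect to $\mu$ is a strictly positive step function with finitely many steps. Tilts of tapered laws are tapered. For a tilt $\nu_s$, the marginal utilities of the criteria (1) and (2) are, respectively,

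$$g_s(x)=1-\gamma\Big(x-\int y\,\nu_s(dy)\Big)-\gamma\mathscr Q(F_s(x)),\qquad g_s(x)=G(s,x,F_s(x)).$$

We consider tilts that locally evolve as

$$\nu_s=\sum_jq^j_s\nu^j,\qquad dq^j_s=(\zeta^j_s)^\top dW_s,\tag{5}$$

where the $\nu^j$ are fixed laws on the cells of a partition. The first-order condition for equilibrium (compare [15]) takes the form

$$\sum_j\langle g_s,\nu^j\rangle(\zeta^j_s+q^j_s\kappa_s)=0\quad\text{for almost every }s.\tag{6}$$

Under $\nu^j$, the variable $F_s(x)$ is uniform on the ranks of the $j$th cell. Hence $\langle g_s,\nu^j\rangle$ is a continuous function of $s<T$ and of $q$ in the open simplex. For (1), it is an affine function of $q$ minus $\gamma$ times the average of $\mathscr Q$ over these ranks. For (2), it equals
$$\int_0^1G\big(s,Q_{\nu^j}(v),q^1+\dots+q^{j-1}+vq^j\big)\,dv,$$
and dominated convergence applies.

**Definition 3.3.** *A payoff $X\sim\mu$ is* balanced *if its conditional laws $\nu_s$, $s<T$, are tilts of $\mu$ and, for each $t<T$, almost surely, the following holds under $\mathbf P_t$. There are a partition and a stopping time $\sigma$, with $\mathbf P_t(\sigma<t+\varepsilon)=O(\varepsilon^n)$ for every $n$, such that* (5) *and* (6) *hold on $[t,\sigma]$ with bounded $\zeta^j$.*

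Since the $\zeta^j$ are bounded, we may decrease $\sigma$ so that also $\sigma\le(t+T)/2$ and $q^j_s\ge q^j_t/2$ on $[t,\sigma]$. Put $\sigma_\varepsilon=\sigma\wedge(t+\varepsilon)$ and
$$e_s=\sum_j\langle g_t,\nu^j\rangle(\zeta^j_s+q^j_s\kappa_s).$$
By (6), we may replace $g_t$ here by $g_t-g_s$. Continuity and bounded convergence then give

$$\mathbf E_t\int_t^{\sigma_\varepsilon}|e_s|^2ds=o(\varepsilon).\tag{7}$$

**Proposition 3.4.** *For the criterion* (1)*, every balanced $X\in\mathcal A$ is a uniform equilibrium.*

*Proof.* Apply Lemma 3.1 with $Y=\mathscr Q(F_t(X))$, so that $\xi=g_t(X)$. Let $Z_s=\mathbf E_s[\xi]-\rho_s/\rho_t$. Then $Z_t=0$, and $dZ_s=(e_s-Z_s\kappa_s)^\top dW_s$ on $[t,\sigma]$. By (7) and Gronwall's inequality, $\mathbf E_t[Z_{\sigma_\varepsilon}^2]=o(\varepsilon)$. On the remaining event,

$$\mathbf E_t\big[Z_{t+\varepsilon}^2\mathbb 1_{\{\sigma<t+\varepsilon\}}\big]\le2\,\mathbf E_t\Big[\Big(\sum_j\langle g_t^2,\nu^j\rangle+\frac{\rho_{t+\varepsilon}^2}{\rho_t^2}\Big)\mathbb 1_{\{\sigma<t+\varepsilon\}}\Big]=o(\varepsilon).$$

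This proves (4). ∎

The criterion (2) need not be concave, so its second-order term matters.

**Proposition 3.5.** *For the criterion* (2)*, let Assumption B hold and let $X$ be balanced with a tapered law. For each $t<T$, almost surely, the quotient in* (3) *converges for every $k$ to $\frac12|k|^2S_t$, where*

$$S_t=\int_a^b\big[G_x(t,x,F_t(x))f_t(x)+G_p(t,x,F_t(x))f_t(x)^2\big]\,dx.$$

The proof is in the appendix.

## 4. Correction method.

Throughout this section, Assumption A holds for the criterion (1) and Assumption B holds for the criterion (2). Our first lemma says that one cell can absorb the first-order condition, whatever the masses of the cells do.

**Lemma 4.1.** *Let $\tau\le\tau'<T$ be stopping times, and let a tilt $\nu_\tau$ and a partition $(\Gamma_j)$ be $\mathcal F_\tau$-measurable. Let $q$ be a continuous martingale on $[\tau,\tau']$ in the open simplex, with $q^j_\tau=\nu_\tau(\Gamma_j)$ and with volatility $\zeta$ bounded on each path. Suppose that the ranks of one cell $\Gamma_*$, chosen at time $\tau$, stay in $I$ when computed from the masses $q_s$.*

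*Then $\nu_\tau$ extends to a martingale of tilts on $[\tau,\tau']$ such that $\nu_s(\Gamma_j)=q^j_s$ for all $j$, and the conditional law in every cell other than $\Gamma_*$ is constant. Almost surely, $[\tau,\tau']$ splits into finitely many consecutive* runs*, on each of which* (5) *and* (6) *hold.*

*Proof.* Write $\nu^j=\nu_\tau(\cdot\,|\,\Gamma_j)$, and let $q^*$ be the mass of $\Gamma_*$. Split $\Gamma_*$ at its conditional median, and let $\nu^-$ and $\nu^+$ be the conditional laws on the left and right halves. We seek

$$\nu_s=\sum_jq^j_s\nu^j+z_s(\nu^+-\nu^-),\qquad dz_s=\beta_s^\top dW_s,\quad z_\tau=0,$$

with $|z_s|\le q^*_s/4$. For the refined partition, (6) reads

$$\beta_s=\frac{\sum_j\langle g_s,\nu^j\rangle\zeta^j_s+\langle g_s,\nu_s\rangle\kappa_s}{\langle g_s,\nu^--\nu^+\rangle}.\tag{8}$$

The ranks of the two halves are adjacent subintervals of $I$, each of length at least $q^*_s/4$. For (1), the denominator is at least $\gamma$ times the difference between the averages of $\mathscr Q$ over them. By Assumption A and compactness, this has a positive lower bound depending only on a lower bound for $q^*_s$. For (2), the denominator is at least $\frac12q^*_s\min_{[a,b]\times I}|G_p(s,\cdot,\cdot)|$. *Neither bound depends on the law inside $\Gamma_*$.*

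Each pairing in (8) is Lipschitz in $z$, locally uniformly in $(s,q)$. Indeed, $z$ affects only the mean and the ranks inside $\Gamma_*$, and $\mathscr Q$ and $G_p$ are bounded there. By localization, (8) has a strong solution until $|z_s|=q^*_s/4$ or $s=\tau'$. This is the first run. We then split $\Gamma_*$ at its new conditional median, reset $z$ to zero, and repeat.

It remains to exclude an accumulation of runs. The cell $\Gamma_*$ is bounded because its ranks lie in $I$. On each path, $g_s$ is therefore bounded on $\Gamma_*$ uniformly over all runs. The other pairings depend on the law inside $\Gamma_*$ at most through its mean. Thus $\beta$ is bounded on each path, uniformly over all runs, and $\int\beta^\top dW$ converges at any accumulation time. But each complete run changes this integral by at least $\frac14\min_{[\tau,\tau']}q^*>0$. So there are finitely many runs. ∎

We call $\Gamma_*$ the *corrector*. If $\theta$ were constant, the denominator in (8) would be just $\gamma$ times the distance between the means of $\nu^\pm$, which can vanish as the law concentrates. This is where the claim is needed.

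For the criterion (2) we must also keep $S_t<0$. For a tapered law with distribution function $F$ and density $f$, put
$$H_\nu=\big(F(1-F)\big)^{\delta-1}f+\big(F(1-F)\big)^{\delta-2}f^2\quad\text{on }(a,b).$$
This function is integrable because $K\delta>2$. By Assumption B, for every interval $B$ with ranks in $I$,

$$S_t\le C^*\int_{\{F_t\notin I\}}H_{\nu_t}\,dx-c_*\int_Bf_t^2\,dx.\tag{9}$$

The positive constants $C^*$ and $c_*$ depend only on an upper bound $T'<T$ for $t$ and on a compact interval containing the support.

Let $\eta=|I|/3$. A tapered $\mu$ is *prepared* if, with $T'=T/2$, the right side of (9) is negative at $\mu$ for some interval $B_0$ with ranks in $I$ and mass at most $\eta/2$. For the criterion (1), every atomless law with finite variance counts as prepared, with $B_0=\emptyset$.

**Proposition 4.2.** *Let $\mu$ be prepared. Every payoff $X^*\sim\mu$ is an $L^2$ limit of balanced payoffs with law $\mu$. For the criterion* (2)*, these can be chosen with $S_t<0$ for all $t<T$.*

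*Proof.* We construct $\nu_t$ from $\nu_0=\mu$ in rounds.

*Step 1: one round.* A *bet* between two adjacent intervals, with stake $v$ and deadline $d$, transfers the mass $vZ_s$ from one to the other. Here $Z=\int(d-s)^{-1}dW^1_s$ starts from zero at the current time and is stopped at $\pm1$. It stops strictly before $d$.

A round starts at a stopping time $\tau$, with a partition into *main cells* and a deadline $d\in(\tau,T)$. Choose two disjoint intervals, a *peak* $B$ and a corrector $\Gamma_*$, such that each of them

- has positive mass at most $\eta/4$ and lies in one main cell;
- has its ranks in the middle third of $I$;
- is disjoint from the previous peak, which is $B_0$ in the first round.

This is possible because the previous peak will have mass at most $\eta/2$. For measurability, take the first suitable pair in a fixed list of pairs of rational rank intervals.

The round has two phases. Both are implemented by Lemma 4.1 with corrector $\Gamma_*$.

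In the *sharpening phase*, split $B$ into halves of equal mass and bet a quarter of its mass between them, with deadline $d$. Repeat inside the winning half, for $n$ bets in all. For the criterion (1) take $n=1$; for (2) see Step 5. This phase does not change the masses of $B$, $\Gamma_*$, or the main cells, nor the distribution function outside $B\cup\Gamma_*$.

In the *moving phase*, the masses of the main cells follow a prescribed martingale and stay between $1-\eta$ and $1+\eta$ times their initial values. The pieces into which $\Gamma_*$ cuts its main cell are scaled in proportion. Outside $\Gamma_*$, the measure, $F$, and $1-F$ are thus multiplied by factors in $[1-\eta,1+\eta]$. In particular, the ranks of $B$ and $\Gamma_*$ stay in $I$.

*Step 2: following the target.* Fix an integer $M\ge2$ and $\lambda\in(0,1)$. Take main cells $A_1,\dots,A_M$ of equal $\mu$-mass, and put
$$p^i_t=\mathbf P_t(X^*\in A_i),\qquad \hat p^i_t=(1-\lambda)p^i_t+\lambda/M,\qquad d\hat p_t=\hat\zeta_t\,dW_t.$$
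Choose $T_1\in(0,T)$ with $\mathbf E[\max_ip^i_{T_1}]\ge1-\lambda$.

For constants $L,h>0$, give round $j\ge1$ the deadline $\tau+\min\{2^{-j}h,(T_1-\tau)/2\}$. In the moving phases, let the masses $q$ of the main cells follow
$$dq_t=\hat\zeta_t\mathbb 1_{\{|\hat\zeta_t|\le L\}}\,dW_t.$$
Let $\tau^*$ be the first time at which $t=T_1$ or $\min_iq^i_t=\lambda/(2M)$. A moving phase ends at $\tau^*$ or when some mass has been multiplied by $1\pm\eta$. Since $q$ has bounded volatility and each complete round moves it by at least $\eta\lambda/(2M)$, the time $\tau^*$ is reached in finitely many rounds.

The sharpening phases last at most $h$ in total, so
$$\mathbf E|q_{\tau^*}-\hat p_{\tau^*}|^2\le\mathbf E\int_0^T|\hat\zeta_t|^2\mathbb 1_{\{|\hat\zeta_t|>L\}}\,dt+L^2h.$$
Choose $L$, and then $h$, so that $|q_{\tau^*}-\hat p_{\tau^*}|<\lambda/(2M)$ with probability at least $1-\lambda$. On this event,

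$$\tau^*=T_1\quad\text{and}\quad q^i_{T_1}\ge(1-\lambda)p^i_{T_1}\ \text{ for all }i.\tag{10}$$

*Step 3: termination.* Let $(y_j)$ list each point $Q_\mu(r)$, with $r\in(0,1)$ rational, infinitely often. The $j$th round after $\tau^*$, starting at $\tau$, has main cells $(-\infty,y_j]$ and $(y_j,\infty)$ and sharpening deadline $\tau+(T-\tau)/4$. Its moving phase is a bet between the main cells with stake $\eta\min\{F_\tau(y_j),1-F_\tau(y_j)\}$ and deadline $(\tau+T)/2$. After the bet, their masses are held constant until that deadline.

The rounds exhaust $[0,T)$, with finitely many runs before each $t<T$. Each $F_t(y_j)$ is a bounded continuous martingale and has a limit $F_T(y_j)$. The stakes placed at a given point must therefore tend to zero, so $F_T(y_j)\in\{0,1\}$. Define
$$V=\inf\{r\in\mathbb Q\cap(0,1):F_T(Q_\mu(r))=1\},\qquad X=Q_\mu(V),$$
with $\inf\emptyset=1$. Since $\mathbf E[F_T(Q_\mu(r))]=r$, the variable $V$ is uniform and $\mathbb 1_{\{V\le r\}}=F_T(Q_\mu(r))$ almost surely. Hence $\mathbf P_t(V\le r)=F_t(Q_\mu(r))$ for rational $r$. As $\nu_t\ll\mu$, the conditional law of $X$ is $\nu_t$.

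Now fix $t<T$ and regard runs as half-open intervals. The run containing $t$ ends at a known later time, or when finitely many martingales leave a known open set. Their volatilities are bounded by $\mathcal F_t$-measurable constants while time and state stay in a small $\mathcal F_t$-measurable neighborhood of their current values. Let $\sigma$ be the exit time from such a neighborhood. The exponential martingale inequality gives $\mathbf P_t(\sigma<t+\varepsilon)=O(e^{-c/\varepsilon})$. Thus $X$ is balanced.

*Step 4: distance to the target.* Given $\mathcal F_{T_1}$, both $X$ and $X^*$ lie in $A_i$ with probability at least $\nu_{T_1}(A_i)+p^i_{T_1}-1$. By (10), they lie in the same cell with probability at least
$$2\,\mathbf E[\max_ip^i_{T_1}]-1-2\lambda\ge1-4\lambda.$$
The uniform variables $F_\mu(X)$ and $F_\mu(X^*)$ then differ by at most $1/M$. Approximating $Q_\mu$ in $L^2$ by a continuous function on $[0,1]$ shows that $\|X-X^*\|_2\to0$ as $M\to\infty$ and $\lambda\to0$.

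*Step 5: the second-order condition.* Consider the criterion (2). During the first sharpening phase, the right side of (9) with $B=B_0$ does not change, so $S_t<0$.

Now take any round, starting at $\tau$ with peak $B$. Consider the period formed by its moving phase and the next sharpening phase. This period ends before the $\mathcal F_\tau$-measurable time $T-(T-\tau\vee T_1)/4$, which fixes $C^*$ and $c_*$.

During this period, the peaks and correctors of both rounds, once chosen, have their ranks in $I$. At any point with rank outside $I$ we therefore have
$$f_t\le2f_\tau,\qquad F_t\ge F_\tau/2,\qquad 1-F_t\ge(1-F_\tau)/2,$$
and so $H_{\nu_t}\le64H_{\nu_\tau}$ there.

On the other hand, the last winning half of $B$ leaves the sharpening phase with mass $(3/4)^n\nu_\tau(B)$ and density $(3/2)^nf_\tau$. During the period, this density falls by at most a factor of two. Hence (9) gives

$$S_t\le64\,C^*\int H_{\nu_\tau}\,dx-\frac{c_*}4\Big(\frac98\Big)^n\nu_\tau(B)\operatorname*{ess\,inf}_Bf_\tau.$$

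Let $n\ge1$ be the least integer making the right side negative. It is finite and $\mathcal F_\tau$-measurable, and the estimates in Steps 2–4 do not depend on it. These periods and the first sharpening phase cover $[0,T)$. ∎

## 5. Budget constraint and main results.

The construction prescribes the law of the payoff but not its price. We can adjust the price because later choices do not affect earlier conditional laws.

**Proposition 5.1.** *Under the assumptions of section 4, let $\mu$ be prepared and let $X^1,X^2\sim\mu$ satisfy $\mathbf E[\rho X^1]<x_0<\mathbf E[\rho X^2]$. For every $\alpha>0$ there are an event $E$ and a balanced $X\in\mathcal A$ with law $\mu$ such that*
$$\|X-X^1\mathbb 1_E-X^2\mathbb 1_{E^c}\|_2<\alpha.$$
*It is a uniform equilibrium for the criterion* (1)*, and a strict equilibrium for the criterion* (2)*.*

*Proof.* Apply Proposition 4.2 to both targets, with common $M,\lambda,T_1,L,h$. This gives balanced payoffs $\tilde X^i$ within $\alpha/2$ of $X^i$, whose prices still enclose $x_0$ strictly. The two constructions agree until the end $\tau_0>0$ of the first sharpening phase.

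For $E\in\mathcal F_{\tau_0}$, continue with the first construction on $E$ and with the second on $E^c$. The resulting payoff $\tilde X^1\mathbb 1_E+\tilde X^2\mathbb 1_{E^c}$ has the common conditional laws before $\tau_0$ and those of the selected construction afterward. It is therefore balanced with law $\mu$, and it has $S_t<0$ in the case (2).

The $\sigma$-field $\mathcal F_{\tau_0}$ is atomless, because its nonnull events are split by events of the form $\{\tau_0>s,\ W^1_s\le v\}$. So $E$ can increase from $\emptyset$ to $\Omega$ continuously in probability. The price varies continuously and takes the value $x_0$. Propositions 3.4 and 3.5 complete the proof. ∎

We can now state the main results. By Lemma 2.1, density in $\mathcal A$ is the same as density of the portfolios in $L^2_{\mathbb F}$.

**Theorem 5.2.** *Consider the mean-variance criterion* (1)*.*

(i) *If $\theta$ is not constant, the uniform equilibria are dense in $\mathcal A$.*

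(ii) *Under Assumption A, the uniform equilibria whose conditional laws are atomless at all times $t<T$ are dense in $\mathcal A$. Moreover, every atomless law $\mu$ with finite variance and*

$$\int_0^1Q_\mu(p)Q_\rho(1-p)\,dp<x_0<\int_0^1Q_\mu(p)Q_\rho(p)\,dp\tag{11}$$

*is the law of such an equilibrium.*

The hypothesis of (i) is sharp, since the equilibrium is unique for constant $\theta$ by [11, Theorem 5.1]. Condition (11) is sharp up to equality, since every payoff in $\mathcal A$ satisfies its weak form.

**Theorem 5.3.** *Consider the rank-linear criterion* (2) *under Assumption B. The strict equilibria that are bounded and have a bounded conditional density at each $t<T$ are dense in $\mathcal A$.*

Theorem 5.2(i) is proved in the appendix.

*Proof of Theorems 5.2(ii) and 5.3.* If (11) holds, apply Proposition 5.1 to payoffs with law $\mu$ that attain its two bounds. It remains to prove density.

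Let $X^*=Q_{X^*}(V)\in\mathcal A$ with $V$ uniform. We first approximate $Q_{X^*}$ in $L^2$ by a quantile $Q$ whose shifts $Q+v$, $|v|\le1$, all define prepared laws. For (1), any strictly increasing square integrable $Q$ has this property.

For (2), start from a tapered approximation supported on $[a,b]$, and take the constants in (9) on $[a-2,b+2]$. Replace $Q'$ by a small constant $\beta>0$ on a short interval $I'\subset I$. This changes $Q$ by a uniformly small amount and keeps the law tapered. The first integral in (9) equals
$$\int_{(0,1)\setminus I}\Big[(p(1-p))^{\delta-1}+\frac{(p(1-p))^{\delta-2}}{Q'(p)}\Big]dp$$
and is unchanged. With $B_0=Q(I')$, the second integral equals $|I'|/\beta$. Both are invariant under shifts, so a small $\beta$ suffices.

Next take an event of small probability on which $\rho$ is not constant. On this event, rearrange $V$ anticomonotonically and comonotonically with $\rho$, obtaining uniform variables $V^1$ and $V^2$. Both $Q(V^i)$ are close to $X^*$. Neither $Q(V)$ nor $\rho$ is constant on the event, so $\mathbf E[\rho Q(V^1)]<\mathbf E[\rho Q(V^2)]$.

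Put $X^i=Q(V^i)+v$, where $v$ makes the average of the two prices equal to $x_0$. Then $|v|\le\|\rho\|_2\max_i\|Q(V^i)-X^*\|_2$ is small. Proposition 5.1 gives an equilibrium within $\alpha+\sum_i\|X^i-X^*\|_2$ of $X^*$. Its conditional laws are tilts, so they have the stated properties. ∎

**Corollary 5.4.** *Consider the criterion* (1) *with nonconstant $\theta$.*

(i) *The supremum of $J_0$ over uniform equilibria equals the precommitted value $\sup_{\mathcal A}J_0$.*

(ii) *Let $\kappa$ be constant and $\mathscr Q$ strictly increasing on $(0,1)$. The precommitted solution in* [9, Theorem 5.3] *is itself a uniform equilibrium whenever the function $\varphi$ of that theorem differs from its concave envelope.*

*Proof.* Part (i) follows from density and the continuity of $J_0$ on $L^2$. The solution in (ii) is a monotone function of $\kappa^\top W_T$, and its quantile is minus the derivative of the concave envelope of $\varphi$. By hypothesis this quantile is constant on an interval. The payoff is therefore constant on an interval of values of $\kappa^\top W_T$, which has positive conditional probability at every $t<T$. Proposition 3.2 applies. ∎

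## 6. Games with discrete selves.

In this section we use the criterion (1) and let each self optimize exactly over a whole period. A *schedule* is a finite or infinite increasing sequence of stopping times $\tau_j$ that starts at $0$ and has supremum $T$. A payoff $X\in\mathcal A$ is an *exact equilibrium* along it if $J_{\tau_j}(X+D)\le J_{\tau_j}(X)$ almost surely, for every $j$ and every deviation $D$ on $[\tau_j,\tau_{j+1}]$. Earlier deviations add an $\mathcal F_{\tau_j}$-measurable amount to wealth and leave this comparison unchanged. Exact equilibria are thus subgame perfect.

Density does not depend on the limit in (3).

**Theorem 6.1.** *Let Assumption A hold and let $\ell>0$. The payoffs that are exact equilibria along some infinite schedule with gaps at most $\ell$ are dense in $\mathcal A$. The schedule may depend on the payoff.*

*Proof.* Modify Lemma 4.1 as follows. In a run starting at $\tau$, replace (8) by

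$$z_s=\frac{\sum_jq^j_s\langle g_\tau,\nu^j\rangle-\rho_s/\rho_\tau}{\langle g_\tau,\nu^--\nu^+\rangle},$$

and also end runs at the multiples of $\ell$. Since $\langle g_\tau,\nu_\tau\rangle=1$, this local martingale starts from zero. The bounds in that lemma show that its volatility is bounded on each path uniformly over the runs, so the runs do not accumulate.

The construction, the price adjustment, and the density argument now proceed unchanged, except that (6) is no longer asserted. Take the starting times of the runs as the schedule. Each run $[\tau,\tau']$ satisfies
$$\mathbf E_{\tau'}[g_\tau(X)]=\langle g_\tau,\nu_{\tau'}\rangle=\rho_{\tau'}/\rho_\tau.$$
The bound in Lemma 3.1, with $Y=\mathscr Q(F_\tau(X))$, is therefore zero. ∎

On a uniform finite grid, backward induction gives the opposite picture.

**Theorem 6.2.** *The schedule $t_k=kT/N$, $0\le k\le N$, has a unique exact equilibrium $X^N$. If $\theta$ is not constant, there are $c,C>0$, independent of $N$, such that*
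$$\mathbf E|X^N-x_0|\le Ce^{-cN}.$$

The proof is in the appendix. It gives a counterpart, for adapted strategies and random coefficients, of the nonparticipation phenomenon found in [14] for another criterion.

## 7. Concluding remarks.

An intractable claim, however small, turns the unique time-consistent Markowitz portfolio into a dense set of equilibria. Requiring strictness, or robustness to all short deviations, does not remove density. Among these equilibria, only the riskless payoff is a limit of equilibria on uniform finite grids. Under Assumption B, strict equilibria of rank-linear criteria are likewise dense. In these models, a prediction about portfolios therefore needs a selection principle in addition to the open-loop condition.

The portfolios constructed in section 4 depend on the market history, and the construction uses completeness. We make no claim about incomplete markets or about equilibria in feedback on wealth. For the criterion (2), only the spike deviations in (3) are ruled out.

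## Appendix. Proofs.

*Proof of Proposition 3.2.* Work under $\mathbf P_t$. Write $X=Q_t(V)$ with $V$ uniform, and put $Y_0=\mathbf E_t[\mathscr Q(V)\,|\,X]$. Let $A$ be the event that $X$ equals the given atom. Conditionally on $A$, the variable $\Xi=\mathscr Q(V)-Y_0$ is centered and $\alpha:=\mathbf E_t[\Xi^+|A]>0$.

Every centered $\psi$ with $|\psi|\le\alpha$ is dominated in convex order by this conditional law. Indeed, for $0\le y\le\alpha$,
$$\mathbf E(\psi-y)^+\le(\alpha-y)/2\le\mathbf E_t[(\Xi-y)^+|A],$$
and the same holds for $-\psi$ and $-\Xi$. Consequently, if $|\psi|\le\alpha$ and $\mathbf E_t[\psi\mathbb 1_A]=0$, then $Y=Y_0+\psi\mathbb 1_A$ is dominated by $\theta$ in convex order and $\mathbf E_t[XY]=R_t(X)$. Such a $Y$ may be used in Lemma 3.1.

Let $\xi_0=1-\gamma(X-\mathbf E_t[X])-\gamma Y_0$, and put
$$Z=\gamma^{-1}\big(\mathbf E_{t+\varepsilon}[\xi_0]-\rho_{t+\varepsilon}/\rho_t\big),\qquad p=\mathbf P_{t+\varepsilon}(A),\qquad p_0=\mathbf P_t(A).$$
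For $\mathcal F_{t+\varepsilon}$-measurable $\psi$, the bound in Lemma 3.1 is $\frac\gamma2\mathbf E_t[(Z-p\psi)^2]$.

Include $T$ among the fixed times, and let $t+\ell$ be the first of them after $t$. For a square integrable function $\Theta$ of $X$ and $\varepsilon<\ell$, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio of $W_{t+\ell}$ gives

$$|\mathbf E_{t+\varepsilon}\Theta-\mathbf E_t\Theta|^2\le\mathbf E_t[\Theta^2]\Big((1-\varepsilon^2/\ell^2)^{-m/2}e^{|W_{t+\varepsilon}-W_t|^2/(\ell+\varepsilon)}-1\Big).$$

Hence $\mathbf E_t[Z^4+(p-p_0)^4]=O(\varepsilon^2)$. The event $E=\{|Z|\le\alpha p_0/4,\ p\ge p_0/2\}$ thus has $\mathbf P_t(E^c)=O(\varepsilon^2)$. Take
$$\psi=(Z-\mathbf E_t[Z|E])\mathbb 1_E/p.$$
Then $|\psi|\le\alpha$ and $\mathbf E_t[\psi\mathbb 1_A]=\mathbf E_t[\psi p]=0$. Since $\mathbf E_t[Z]=0$, the difference $Z-p\psi=Z\mathbb 1_{E^c}+\mathbf E_t[Z|E]\mathbb 1_E$ has second moment $O(\varepsilon^2)$. This proves (4). ∎

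*Proof of Proposition 3.5.* Work under $\mathbf P_t$ and fix $k$. Write $F,f,g$ for $F_t,f_t,g_t$, and $F^j,f^j$ for the distribution function and density of $\nu^j$. Let $F^\varepsilon$ be the distribution function of $X+k^\top\Delta_{t,t+\varepsilon}$. This variable has Gaussian tails, so Assumption B and Fubini's theorem give

$$J_t(X+k^\top\Delta_{t,t+\varepsilon})-J_t(X)=\int_{\mathbb R}\Psi^\varepsilon\,dx,\qquad\Psi^\varepsilon(x)=\int_{F^\varepsilon(x)}^{F(x)}G(t,x,p)\,dp.$$

Put $D=k^\top\Delta_{t,\sigma_\varepsilon}$ and $\bar q^j=q^j_{\sigma_\varepsilon}$. Conditioning on $\mathcal F_{\sigma_\varepsilon}$ shows that, uniformly in $x$ and for every $n$,

$$F(x)-F^\varepsilon(x)=\sum_j\mathbf E_t\big[\bar q^j\big(F^j(x)-F^j(x-D)\big)\big]+O(\varepsilon^n).\tag{12}$$

We have $\mathbf E_t|D|^n=O(\varepsilon^{n/2})$, and Itô's formula gives

$$\begin{aligned}\mathbf E_t[\bar q^jD]&=\mathbf E_t\int_t^{\sigma_\varepsilon}k^\top(\zeta^j_s+q^j_s\kappa_s)\,ds=O(\varepsilon),\\ \mathbf E_t[\bar q^jD^2]&=q^j_t|k|^2\varepsilon+o(\varepsilon).\end{aligned}\tag{13}$$

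For small $\alpha>0$, let $\chi$ equal one on $[a+\alpha,b-\alpha]$, vanish outside $[a+\alpha/2,b-\alpha/2]$, and be linear in between.

*The interior.* By continuity of translation in $L^2$,
$$\|F^j-F^j(\cdot-d)-df^j\|_2\le|d|\,r(d),$$
where $r$ is bounded and $r(d)\to0$ as $d\to0$. By (12) and (13), $\|F-F^\varepsilon\|_{L^2[a,b]}=o(\sqrt\varepsilon)$. Also $F^\varepsilon\to F$ uniformly, and $F$ stays away from $0$ and $1$ on the support of $\chi$. Therefore
$$\int\chi\Psi^\varepsilon\,dx=\int\phi\,(F-F^\varepsilon)\,dx+o(\varepsilon),\qquad\phi:=\chi g.$$

The function $\phi$ is Lipschitz and $f^j$ is integrable, so $y\mapsto\langle\phi(\cdot+y),\nu^j\rangle$ has a bounded continuous derivative. Thus
$$\int\phi\,\big(F^j-F^j(\cdot-d)\big)\,dx=\int_0^d\langle\phi(\cdot+y),\nu^j\rangle\,dy=d\langle\phi,\nu^j\rangle+\frac{d^2}2\langle\phi',\nu^j\rangle+d^2\tilde r(d),$$
where $\tilde r$ is bounded and tends to zero at zero. By (12) and (13),

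$$\int\chi\Psi^\varepsilon\,dx=\sum_j\langle\chi g,\nu^j\rangle\,\mathbf E_t[\bar q^jD]+\frac\varepsilon2|k|^2\langle(\chi g)',\nu_t\rangle+o(\varepsilon).\tag{14}$$

*The endpoints.* Fix $\alpha_0>0$ such that, on $(-\infty,a+2\alpha_0]$, we have $F<1/2$, $F^1=c(x-a)_+^K$, and $F^j=0$ for $j>1$. Let $a-1\le x\le a+\alpha_0$ and $y=(x-a)_+$. The event $\{|D|>\alpha_0\}$ has probability $O(\varepsilon^n)$ for all $n$. Taylor's formula, (12), and (13) therefore give
$$|F(x)-F^\varepsilon(x)|\le C\varepsilon(y+\sqrt\varepsilon)^{K-2}.$$
By Assumption B,
$$|\Psi^\varepsilon|\le C|F^\delta-(F^\varepsilon)^\delta|\le C\min\big\{F^{\delta-1}|F-F^\varepsilon|,\ |F-F^\varepsilon|^\delta\big\}.$$
For $y\ge\sqrt\varepsilon$, this is at most $C\varepsilon y^{K\delta-2}\le C\varepsilon$. For $y<\sqrt\varepsilon$, it is at most $C\varepsilon^{K\delta/2}=o(\varepsilon)$. For $x<a-1$, we have $|\Psi^\varepsilon(x)|\le Ce^{C|x|-c(a-x)^2/\varepsilon}$. The endpoint $b$ is symmetric. Hence, for $\alpha\le\alpha_0$ and with $C$ independent of $\alpha$,

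$$\int(1-\chi)|\Psi^\varepsilon|\,dx\le C\alpha\varepsilon+o(\varepsilon).\tag{15}$$

*Conclusion.* By (7) and (13), $\sum_j\langle g,\nu^j\rangle\mathbf E_t[\bar q^jD]=o(\varepsilon)$. Since $S_t=\langle g',\nu_t\rangle$, (14) and (15) yield

$$\limsup_{\varepsilon\downarrow0}\Big|\frac1\varepsilon\int\Psi^\varepsilon dx-\frac12|k|^2S_t\Big|\le C\alpha+C\big\langle(1-\chi)(|g|+|g'|)+|\chi'g|,\ \nu_t\big\rangle.$$

At distance $y$ from an endpoint, $|g|f=O(y^{K\delta-1})$ and $|g'|f=O(y^{K\delta-2})$. The right side therefore tends to zero as $\alpha\downarrow0$. ∎

*Proof of Theorem 5.2(i).* Since $\mathscr Q$ is not constant, there is $p^*\in(0,1)$ on no neighborhood of which it is constant. Any $X^*\in\mathcal A$ can be approximated in $L^2$ by
$$\Theta=\phi(W_{t_1},\dots,W_{t_n})+h(W^1_T-W^1_{t_n}),$$
where $0<t_1<\dots<t_n<T$, $\phi$ is a real trigonometric polynomial, and $h>0$ is small. The distribution function of $\Theta$ is strictly increasing. So there is $v\in[0,h]$ with $\mathbf P(\Theta<v+ih)\ne p^*$ for all $i\in\mathbb Z$.

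Let $X=h\lfloor(\Theta-v)/h\rfloor+v'$, with the constant $v'$ chosen so that $X\in\mathcal A$. Then $X$ is close to $X^*$. Its conditional laws are purely atomic, and the ranks of their atoms have endpoints $\mathbf P_t(\Theta<v+ih)$.

For $0<t<T$, each endpoint is a real analytic function of the nondegenerate Gaussian vector formed by $W_t$ and the $W_{t_j}$ with $t_j<t$. This holds because the normal distribution function is entire, and $\phi$ is entire and bounded when the imaginary parts of its arguments are bounded. The mean of this analytic function is not $p^*$, so it equals $p^*$ with probability zero.

Thus, for each $t<T$, almost surely, $p^*$ is interior to the ranks of some atom. Proposition 3.2 applies. ∎

*Proof of Theorem 6.2.* We use the subscript $k$ for $t_k$ and put $\Lambda_k=\rho_{k+1}/\rho_k$. Constants do not depend on $k$ or $N$.

*Existence and uniqueness.* Write $X=x_0+\sum_kD_k$, where $D_k$ lies in the closed subspace $\mathcal H_k\subset L^2$ of deviations on $[t_k,t_{k+1}]$. This space is stable under multiplication by indicators of $\mathcal F_k$-events. The condition for self $k$ therefore says that $D_k$ maximizes
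$$D\mapsto\mathbf E\Big[J_k\Big(D+\sum_{j>k}D_j\Big)\Big]$$
over $\mathcal H_k$. This functional is continuous. It is strongly concave because $|\mathbf E_kD|=|\mathbf{Cov}_k(\Lambda_k,D)|\le C\,\mathbf{Var}_k(D)^{1/2}$ on $\mathcal H_k$. Backward induction gives a unique equilibrium $X=X^N$.

*A variance bound.* For $Z\in L^2_{\mathcal F_{k+1}}$, the deviations $-s(Z-\mathbf E_k[\Lambda_kZ])$ with $s\downarrow0$ give

$$\mathbf{Cov}_k(X,Z)+\lim_{s\downarrow0}\frac{R_k(X)-R_k(X-sZ)}s\le\frac1\gamma\mathbf E_k[(1-\Lambda_k)Z].\tag{16}$$

The limit exists by convexity and is at least $-\|\theta\|_2\mathbf{Var}_k(Z)^{1/2}$. Taking $Z=\mathbf E_{k+1}X-\mathbf E_kX$ gives $\mathbf E_k[Z^2]\le C$. Hence $\mathbf{Var}_k(X)\le CN$ for all $k$.

*Propagation of an atom.* For large $N$, we construct $\mathcal F_k$-measurable $a_k$ and numbers $\varepsilon_k$ such that $\mathbf P_k(X\ne a_k)\le\varepsilon_k$. Start with $a_N=X$ and $\varepsilon_N=0$. Put
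$$c_0=\int_{1/2}^1\mathscr Q\,dp>0,\qquad\omega_N=\int_0^{N^{-2}}\mathscr Q^2dp+\int_{1-N^{-2}}^1\mathscr Q^2dp\to0.$$

Suppose that $\varepsilon:=\varepsilon_{k+1}\le N^{-2}$. By the Cauchy–Schwarz inequality,

$$|\mathbf E_{k+1}X-a_{k+1}|^2\le\frac\varepsilon{1-\varepsilon}\mathbf{Var}_{k+1}(X)\le\frac CN.\tag{17}$$

Let $a_k$ be a median of $a_{k+1}$ under $\mathbf P_k$. Put $B=\{a_{k+1}>a_k\}$ and $\beta=\mathbf P_k(B)\le1/2$. We estimate the three terms of (16) for $Z=\mathbb 1_B$.

First, $\mathbf{Cov}_k(a_{k+1},\mathbb 1_B)\ge0$, so (17) gives $\mathbf{Cov}_k(X,\mathbb 1_B)\ge-C\beta N^{-1/2}$.

Second, let $E=B\cap\{X=a_{k+1}\}$ and $r=\mathbf P_k(X\le a_k)$. Then
$$\mathbf P_k(B\setminus E)\le\varepsilon\beta,\qquad r\ge(1-\varepsilon)(1-\beta).$$
Let $V_s$ be uniform and comonotonic with $X-s\mathbb 1_E$ under $\mathbf P_k$. Sublinearity of $R_k$ and the rearrangement bound give
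$$\frac{R_k(X)-R_k(X-s\mathbb 1_B)}s\ge\mathbf E_k[\mathscr Q(V_s)\mathbb 1_E]-R_k(-\mathbb 1_{B\setminus E}).$$
Here
$$R_k(-\mathbb 1_{B\setminus E})=-\int_0^{\mathbf P_k(B\setminus E)}\mathscr Q\,dp\le\sqrt{\varepsilon\beta\omega_N}.$$
Moreover, $V_s\ge r$ on $E\cap\{X>a_k+s\}$, and these events increase to $E$ as $s\downarrow0$. Hence
$$\liminf_{s\downarrow0}\mathbf E_k[\mathscr Q(V_s)\mathbb 1_E]\ge\int_r^{r+\mathbf P_k(E)}\mathscr Q\,dp.$$
The endpoints of this interval are at least $(1-\varepsilon)/2$ and $1-\varepsilon$, respectively. The average of $\mathscr Q$ over it is thus at least its average over $[(1-\varepsilon)/2,1-\varepsilon]$, which tends to $2c_0$. So the integral is at least $c_0\beta$ for large $N$.

Third, since $\kappa$ is bounded, the exponential martingale inequality gives
$$\gamma^{-1}\mathbf E_k[|1-\Lambda_k|\mathbb 1_B]\le c_0\beta/4+Ce^{-cN}.$$

Inserting these estimates in (16), we obtain $c_0\beta/2\le\sqrt{\varepsilon\beta\omega_N}+Ce^{-cN}$ for large $N$. Therefore $\beta\le C\omega_N\varepsilon+Ce^{-cN}$. The same argument with $Z=-\mathbb 1_{\{a_{k+1}<a_k\}}$, applied to $-X$ and $-\theta$, gives this bound for $\mathbf P_k(a_{k+1}<a_k)$. We may thus take
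$$\varepsilon_k=(1+C\omega_N)\varepsilon_{k+1}+Ce^{-cN}.$$
For large $N$, this recursion gives $\varepsilon_k\le CNe^{(C\omega_N-c)N}\le e^{-cN/2}\le N^{-2}$, which closes the induction.

Finally, the variance bound and (17) at time zero give $\|X-a_0\|_2\le C\sqrt N$. Hence
$$\mathbf E|X-a_0|\le C\sqrt{N\varepsilon_0},\qquad|x_0-a_0|=|\mathbf E[\rho(X-a_0)]|\le C\|\rho\|_4\sqrt N\,\varepsilon_0^{1/4}.$$
Both are exponentially small in $N$. ∎
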